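\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Ac}{{\mathcal A}}\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Dc}{{\mathcal D}}\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Jc}{{\mathcal J}}\newcommand{\Kc}{{\mathcal K}}
\newcommand{\Lc}{{\mathcal L}}\newcommand{\Mc}{{\mathcal M}}
\newcommand{\Oc}{{\mathcal O}}\newcommand{\Pc}{{\mathcal P}}
\newcommand{\Qc}{{\mathcal Q}}\newcommand{\Rc}{{\mathcal R}}
\newcommand{\Tc}{{\mathcal T}}\newcommand{\Vc}{{\mathcal V}}
\newcommand{\Ksf}{{\mathsf K}}\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Rsf}{{\mathsf R}}\newcommand{\Tsf}{{\mathsf T}}
\newcommand{\Usf}{{\mathsf U}}\newcommand{\Vsf}{{\mathsf V}}
\newcommand{\asf}{{\mathsf a}}\newcommand{\csf}{{\mathsf c}}
\newcommand{\esf}{{\mathsf e}}\newcommand{\msf}{{\mathsf m}}
\newcommand{\nsf}{{\mathsf n}}\newcommand{\qsf}{{\mathsf q}}
\newcommand{\rsf}{{\mathsf r}}\newcommand{\ssf}{{\mathsf s}}
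\newcommand{\FF}{{\mathbb F}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{constraint}{Constraint}

\begin{document}

\title{The Capacity Region of Hierarchical Secure Gradient Coding with Arbitrary Data Assignment, User Dropouts and User Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider secure gradient coding in a three-layer network, where clusters of users reach a server through reliable relays. The data assignment is arbitrary and fixed in advance, the users hold correlated keys, and each cluster has its own limits on the numbers of users that drop out and that collude. The server must learn the sum of the intermediate outcomes and nothing else, and each relay must learn nothing. Zhang, Sun, Wan and Zhang gave a scheme for this problem and stated that it is optimal in one regime and within a factor of $2$ in another. We determine the capacity region exactly, for every assignment and all dropout and collusion limits, with a separate rate for each link and each individual key. The converse covers nonlinear schemes with vanishing error and leakage rate. The scheme is linear, error-free and perfectly secure. The region can contain a tradeoff between the two layers. On some assignments it lowers the earlier user rate by an arbitrarily large factor, so the earlier optimality statements need additional hypotheses. For given replication factors, we also determine when the known non-secure loads can be kept under security on every assignment, and we find the exact worst-case source key rate at those loads. For tasks with $\Ksf_\csf>1$ linear combinations, we reduce secure linear coding to non-secure linear coding and determine the capacity region under a rank condition.
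\end{abstract}

\begin{IEEEkeywords}
Gradient coding, distributed linearly separable computation, information theoretic security, hierarchical network, capacity region
\end{IEEEkeywords}

\section{Introduction}
In distributed learning, a server repeatedly needs the sum of gradients that many users compute from their datasets. Gradient coding stores each dataset at several users, and uses this redundancy to tolerate stragglers and to shorten the messages~\cite{tandon,ye}. Distributed linearly separable computation replaces the sum by $\Ksf_\csf\ge1$ linear combinations of $\Ksf$ intermediate outcomes~\cite{wan}. For a star network, Wan \emph{et al.}~\cite{wansecure} showed that correlated keys make any linear scheme secure against the server at no cost in communication.

Large systems place relays between the users and the server, and the inputs then have to be hidden from the relays too. Hierarchical secure aggregation was solved in~\cite{hsa} for $\Usf$ clusters of $\Vsf$ users, one private input per user, and at most $\Tsf<(\Usf-1)\Vsf$ colluding users in total. The optimal link rates and individual key rate equal $1$, and the optimal source key rate is $\max\{\Vsf+\Tsf,\min\{\Usf\Vsf-1,\Usf+\Tsf-1\}\}$. Recent extensions treat two-round protocols with dropouts~\cite{lidropout} and groupwise keys~\cite{lugroup}. In these models no input is replicated.

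Another line of work takes a replicated data assignment as given. In a star network with $s$ stragglers, the optimal linear communication cost is $1/(r-s)$, where $r$ is the smallest replication factor~\cite{jahani}. Multi-dimensional tasks and groupwise keys were studied for given assignments in~\cite{zhanghet} and~\cite{you}, respectively. Gholami \emph{et al.}~\cite{gholami} gave a two-layer polynomial code for the hierarchical network, with privacy against relays under restrictions on the replication factors.

The closest work is that of Zhang, Sun, Wan and Zhang~\cite{source}, whose model we adopt. It combines an arbitrary assignment, user dropouts, user collusion, and security against both the server and the relays. For $\Ksf_\csf=1$, their main theorem states that their scheme is optimal in one regime and order-optimal within a factor of $2$ in a second. For some parameters, their bounds do not decide whether a secure scheme exists. Moreover, the bounds see the assignment only through its minimum replication factors, and we will show that these factors do not determine the capacity region. Table~\ref{tab:compare} summarizes the comparison.

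\begin{table}[t]
\centering
\caption{Results on computing the sum ($\Ksf_\csf=1$).}
\label{tab:compare}
\begin{tabular}{lllll}
\hline
Work & Topology & Assignment & Security & Result\\
\hline
\cite{jahani} & Star & Arbitrary & None & Optimal linear cost\\
\cite{hsa} & Hierarchical & No replication & Server, relays, collusion & Capacity region\\
\cite{gholami} & Hierarchical & Arbitrary & Relays (restricted) & Loads from minimum replication factors\\
\cite{source} & Hierarchical & Arbitrary & Server, relays, collusion & One rate tuple in each of two regimes\\
This work & Hierarchical & Arbitrary & Server, relays, collusion & Capacity region of every assignment\\
\hline
\end{tabular}
\end{table}

\paragraph*{Main Contributions}
As in~\cite{source}, the relays do not drop out and the keys may be arbitrarily correlated.
\begin{itemize}
\item {\bf Capacity region of secure gradient coding.} For $\Ksf_\csf=1$, Theorem~\ref{thm:capacity} gives the exact region of communication and individual key rates for every assignment and all dropout and collusion limits. It allows nonlinear schemes and a different rate on every link, and it decides feasibility in all cases. Corollary~\ref{cor:hom} resolves the factor-$2$ gap of~\cite{source} in closed form for identical clusters. Remark~\ref{rem:counter} shows that, for unequal clusters, the user rate of~\cite{source} can exceed the optimum by any factor in either regime.
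\item {\bf Source key rate.} For given replication factors, Theorem~\ref{thm:key} characterizes when the non-secure loads of~\cite{gholami} are securely achievable on every assignment. At those loads it gives the exact worst-case source key rate. This answers a worst-case form of a question left open in~\cite{source}.
\item {\bf Multi-dimensional tasks with user dropouts.} Theorem~\ref{thm:multi} gives inner and outer bounds for every linear task, which coincide under a rank condition. Theorem~\ref{thm:reduction} shows that, for error-free linear schemes, perfect security is equivalent to serving a list of additional datasets without security.
\end{itemize}

The main idea is that a dataset must be able to reach the server through its own holders, and also around each relay coalition that does not know it. One code meets all of these requirements together whenever each can be met alone. The tools are known. Codewords that vanish at the users lacking a dataset come from~\cite{jahani,gholami}. Layering of MDS codes is the superposition principle of multilevel diversity coding~\cite{roche}. Random linear maps and the link between sums and multicast are standard in network coding~\cite{ho,rai}. Masking with keys that the decoder cancels follows~\cite{wansecure}; see also~\cite{jafar}. The relation between privacy of a set and recovery from its complement is familiar from linear secret sharing~\cite{massey}. Our converse refines the exposed-cluster argument of~\cite{source}, and our source key bounds follow the pattern of~\cite{hsa}.

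\paragraph*{Paper Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:results} states the results. Section~\ref{sec:scheme} constructs the scheme, Section~\ref{sec:multi} treats multi-dimensional tasks, and Section~\ref{sec:conclusions} concludes. The appendices contain the converse, the security proofs and the source key analysis.

\paragraph*{Notation Convention}
We write $[n]=\{1,\dots,n\}$, $(x)^+=\max\{x,0\}$ and $X_\Hc=(X_v:v\in\Hc)$. Sans-serif letters are system parameters and bold letters are matrices or linear maps. Entropies are in $\qsf$-ary units. If $\Cc$ is a space of vectors whose blocks are indexed by users, then $\Cc(\Hc)$ is the subspace of vectors whose blocks outside $\Hc$ are zero.

\section{System Model}\label{sec:model}
The network has one server, $\Usf$ relays and a set $\Vc$ of users. The users are partitioned into clusters $\Vc_1,\dots,\Vc_\Usf$ with $|\Vc_u|=\Vsf_u$, and cluster $u$ is connected to relay $u$. Dataset $\Dc_k$, $k\in[\Ksf]$, yields an intermediate outcome $W_k$. The entries of $W=(W_1,\dots,W_\Ksf)$ are independent and uniform over $\FF_\qsf^\Lsf$. Each $W_k$ is cut into $p$ equal pieces, and the server wants
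\begin{equation}
S=\sum_{k\in[\Ksf]}\mathbf F_kW_k .
\end{equation}
Here $\mathbf F_k\in\FF_\qsf^{p\Ksf_\csf\times p}$ acts on the pieces, and $\mathbf F=[\mathbf F_1,\dots,\mathbf F_\Ksf]$ has full row rank. As in~\cite{source}, the case $\Ksf_\csf=1$ means the sum $S=\sum_kW_k$.

Dataset $\Dc_k$ is held by a nonempty set $\Pc_k\subseteq\Vc$, and every user holds some dataset. For a set $\Tc$ of users, $W_\Tc$ denotes $(W_k:\Pc_k\cap\Tc\ne\emptyset)$. Let $\rsf_{k,u}=|\Pc_k\cap\Vc_u|$. The minimum replication factors are
\[
\rsf_1=\min_k|\{u:\rsf_{k,u}>0\}|,\qquad \rsf_2^{(u)}=\min_{k:\,\rsf_{k,u}>0}\rsf_{k,u}.
\]

A source key $Z_\Sigma$ is independent of $W$, and user $v$ stores a function $Z_v$ of it. There is no other randomness. User $v$ sends its relay a function $X_v$ of $(W_{\{v\}},Z_v)$. Up to $\ssf_u\le\Vsf_u$ users of cluster $u$ drop out. A \emph{survivor pattern} is thus a choice of sets $\Mc_u\subseteq\Vc_u$ with $|\Mc_u|\ge\Vsf_u-\ssf_u$. Relay $u$ sends the server a function $Y_u$ of $X_{\Mc_u}$, and this function may depend on $\Mc_u$. We write $X=X_\Vc$ and $Y=Y_{[\Usf]}$. A colluding set $\Tc\subseteq\Vc$ is \emph{admissible} if $|\Tc\cap\Vc_u|\le\Tsf_u$ for all $u$.

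{\it Decodability.} For every survivor pattern, the server recovers $S$ from $Y$. The decoder may depend on the pattern.

{\it Security against server.} For every survivor pattern and every admissible $\Tc$,
\begin{equation}\label{eq:server}
I(Y;W\mid S,W_\Tc,Z_\Tc)=0 .
\end{equation}

{\it Security against relays.} For every $i\in[\Usf]$ and every admissible $\Tc$,
\begin{equation}\label{eq:relay}
I(X_{\Vc_i};W\mid W_\Tc,Z_\Tc)=0 .
\end{equation}

{\bf Objective.} A nonnegative \emph{rate vector} $(\Rsf_1^{(u)},\Rsf_2^{(v)},\Rsf_Z^{(v)}:u\in[\Usf],v\in\Vc)$ is achievable if there is a sequence of schemes with $\Lsf\to\infty$ such that, for every survivor pattern,
\[
H(Y_u)\le\Rsf_1^{(u)}\Lsf+o(\Lsf),\quad H(X_v)\le\Rsf_2^{(v)}\Lsf+o(\Lsf),\quad H(Z_v)\le\Rsf_Z^{(v)}\Lsf+o(\Lsf),
\]
the error probability tends to zero, and the left sides of~\eqref{eq:server} and~\eqref{eq:relay} are $o(\Lsf)$. The source key rate of the sequence is $\limsup H(Z_\Sigma)/\Lsf$. Let $\Rc_{\rm full}$ be the set of achievable rate vectors. Let $\Rc$ be the set of triples $(\Rsf_1,\Rsf_2,\Rsf_Z)$ that are achievable as common bounds for all relays, all users and all keys.

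A scheme is \emph{exact linear} if $Z_\Sigma$ is a uniform vector, all maps are $\FF_\qsf$-linear, decoding never fails, and~\eqref{eq:server} and~\eqref{eq:relay} hold exactly. For $\Ksf_\csf=1$, the region in~\cite{source} is defined through such schemes. Our converse holds for the wider definition and our schemes are exact linear, so both definitions give the same region.

Put $\msf_u=\rsf_2^{(u)}-\ssf_u$ and $\nsf_2=\min_u\msf_u$. The best previous achievability result is the following.

\begin{thm}[{\cite[Theorem~3]{source}}]\label{thm:old}
Let $\Ksf_\csf=1$ and $\nsf_2\ge1$, and let $h$ be the number of clusters with $\Tsf_u>\Vsf_u-\rsf_2^{(u)}$.
\begin{itemize}
\item If $h<\Usf-\rsf_1$ (first regime), then $\big(\frac1{\rsf_1},\frac1{\rsf_1\nsf_2},\frac1{\rsf_1\nsf_2}\big)\in\Rc$.
\item If $h\ge\Usf-\rsf_1$ and $\rsf_1\ge2$ (second regime), then $\big(\frac1{\rsf_1-1},\frac1{(\rsf_1-1)\nsf_2},\frac1{(\rsf_1-1)\nsf_2}\big)\in\Rc$.
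\end{itemize}
\end{thm}

\begin{rem}
Theorem~4 of~\cite{source} states that the first tuple is optimal and that the second is optimal within a factor of $2$. We use these statements and Theorem~\ref{thm:old} only for comparison. We assume $\msf_u\ge1$ only where we say so.
\end{rem}

\section{Main Results}\label{sec:results}
\subsection{Distributed Gradient Coding ($\Ksf_\csf=1$)}
Given a rate vector, let $\rho_v=\min\{\Rsf_2^{(v)},\Rsf_Z^{(v)}\}$. For $\Hc\subseteq\Vc$, let $g_u(\Hc)$ be the sum of the numbers $\rho_v$, $v\in\Hc\cap\Vc_u$, after the $\ssf_u$ largest have been deleted. It is zero if $|\Hc\cap\Vc_u|\le\ssf_u$. Define
\begin{equation}\label{eq:Phi}
\Phi(\Hc)=\sum_{u\in[\Usf]}\min\big\{\Rsf_1^{(u)},\,g_u(\Hc)\big\}.
\end{equation}
This is the minimum cut from $\Hc$ to the server under the worst dropouts. The \emph{routes} of $\Dc_k$ are the following sets of users:
\begin{equation}\label{eq:routes}
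\Pc_k,\qquad\text{and}\qquad \Vc\setminus(\Vc_i\cup\Tc)\quad\text{for $i\in[\Usf]$ and admissible $\Tc$ with $\Tc\cap\Pc_k=\emptyset$.}
\end{equation}

We begin with the converse, which is proved in Appendix~\ref{app:converse}.

\begin{thm}\label{thm:converse}
Let $\Ksf_\csf=1$. For any assignment and any $\ssf_u,\Tsf_u$, every achievable rate vector satisfies
\begin{equation}\label{eq:main}
\Phi(\Hc)\ge1\qquad\text{for every route $\Hc$ of every dataset.}
\end{equation}
\end{thm}

The bound has three ingredients.
\begin{itemize}
\item \emph{Keys.} A message must look independent of the inputs to its relay, so its entropy cannot exceed that of the sender's key. The usable rate of user $v$ is therefore $\rho_v$.
\item \emph{The route $\Pc_k$.} Given the keys and the other outcomes, only the holders of $\Dc_k$ send anything new, and they must deliver $W_k$.
\item \emph{The other routes.} Relay $i$ and a set $\Tc$ that lacks $\Dc_k$ know nothing about the sum. The remaining users must therefore deliver $\Lsf$ further symbols. These users need not hold $\Dc_k$, since they can contribute keys. A partly corrupted cluster still contributes through its honest survivors.
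\end{itemize}

The matching scheme is given in Section~\ref{sec:scheme}.

\begin{thm}\label{thm:ach}
Let $\Ksf_\csf=1$. For any assignment and any $\ssf_u,\Tsf_u$, every rate vector that satisfies~\eqref{eq:main} is achievable by exact linear schemes whose decoder does not depend on the survivor pattern.
\end{thm}

The construction has two steps.
\begin{itemize}
\item The relay maps and the decoder are chosen from the rates, without regard to the assignment or the colluding sets. They allow every set $\Hc$ with $\Phi(\Hc)\ge1$ to produce any output at the server while all other users send zero.
\item Each outcome is sent through its holders, and the key is a uniform codeword that decodes to zero. Any change in an unknown dataset could also have been sent around a given relay coalition. The difference between the two transmissions is a key value, so the coalition cannot detect the change.
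\end{itemize}

Together the two theorems give the capacity region. Define
\begin{equation}
\asf_{k,u}=(\rsf_{k,u}-\ssf_u)^+,\qquad \esf_u=(\Vsf_u-\ssf_u-\Tsf_u)^+ .
\end{equation}
These are the guaranteed numbers of surviving holders of $\Dc_k$ and of surviving honest users in cluster $u$.

\begin{thm}\label{thm:capacity}
Let $\Ksf_\csf=1$. For any assignment and any $\ssf_u,\Tsf_u$, the region $\Rc_{\rm full}$ is given by~\eqref{eq:main}. In particular, $(\Rsf_1,\Rsf_2,\Rsf_Z)\in\Rc$ if and only if $\rho=\min\{\Rsf_2,\Rsf_Z\}$ satisfies
\begin{align}
\sum_{u\in[\Usf]}\min\{\Rsf_1,\ \asf_{k,u}\,\rho\}&\ge1, &&k\in[\Ksf],\label{eq:D}\\
\sum_{u\in[\Usf]\setminus\{i\}}\min\big\{\Rsf_1,\ \max\{\asf_{k,u},\esf_u\}\,\rho\big\}&\ge1, &&k\in[\Ksf],\ i\in[\Usf].\label{eq:S}
\end{align}
The region is nonempty if and only if, for every $k$, at least one cluster has $\asf_{k,u}>0$ and at least two clusters have $\max\{\asf_{k,u},\esf_u\}>0$.
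\end{thm}
\begin{proof}
The first statement combines Theorems~\ref{thm:converse} and~\ref{thm:ach}. With common rates, $g_u(\Hc)=(|\Hc\cap\Vc_u|-\ssf_u)^+\rho$, so the route $\Pc_k$ gives~\eqref{eq:D}. A largest admissible $\Tc$ disjoint from $\Pc_k$ leaves $\max\{\rsf_{k,u},\Vsf_u-\Tsf_u\}$ users in each cluster $u$, which gives~\eqref{eq:S}. These inequalities hold for large rates exactly when each sum has a term with a positive coefficient of $\rho$.
\end{proof}

For identical clusters the region has a closed form.

\begin{cor}\label{cor:hom}
Let $\Ksf_\csf=1$, and suppose that all clusters have the same parameters $\Vsf,\ssf,\Tsf$ and $\rsf_2>\ssf$. Suppose that some dataset is held in exactly $\rsf_1$ clusters, by exactly $\rsf_2$ users in each. Put $\msf=\rsf_2-\ssf$, $\esf=(\Vsf-\ssf-\Tsf)^+$, $\theta=(\Usf-\rsf_1)\esf$ and $\rho=\min\{\Rsf_2,\Rsf_Z\}$. Then $\Rc$ is described as follows.
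\begin{itemize}
\item If $\theta\ge\msf$: \quad $\Rsf_1\ge\frac1{\rsf_1}$ and $\rho\ge\frac1{\rsf_1\msf}$.
\item If $0<\theta<\msf$: \quad $\Rsf_1\ge\frac1{\rsf_1}$, \ $\rho\ge\frac1{(\rsf_1-1)\msf+\theta}$, \ and \ $(\rsf_1-1)\Rsf_1+\theta\rho\ge1$.
\item If $\theta=0$ and $\rsf_1\ge2$: \quad $\Rsf_1\ge\frac1{\rsf_1-1}$ and $\rho\ge\max\big\{\frac1{\rsf_1\msf},\frac1{(\rsf_1-1)\max\{\msf,\esf\}}\big\}$.
\item If $\theta=0$ and $\rsf_1=1$: \quad $\Rc=\emptyset$.
\end{itemize}
\end{cor}
\begin{proof}
Every dataset has $\asf_{k,u}\ge\msf$ in at least $\rsf_1$ clusters. By symmetry, the constraints of the dataset in the hypothesis imply all the others. In~\eqref{eq:S} it is worst to remove a cluster that holds this dataset. The constraints are therefore $\rsf_1\min\{\Rsf_1,\msf\rho\}\ge1$ and
\begin{equation}\label{eq:hom}
(\rsf_1-1)\min\{\Rsf_1,\max\{\msf,\esf\}\rho\}+(\Usf-\rsf_1)\min\{\Rsf_1,\esf\rho\}\ge1 .
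\end{equation}
If $\theta\ge\msf$, then~\eqref{eq:hom} already holds at $(\Rsf_1,\rho)=(\frac1{\rsf_1},\frac1{\rsf_1\msf})$. If $0<\theta<\msf$, then $\esf<\msf$ and $\rsf_1\le\Usf-1$. The left side of~\eqref{eq:hom} is then the minimum of $(\Usf-1)\Rsf_1$, $(\rsf_1-1)\Rsf_1+\theta\rho$ and $((\rsf_1-1)\msf+\theta)\rho$, and the bounds $(\Usf-1)\Rsf_1\ge1$ and $\rsf_1\msf\rho\ge1$ are redundant. If $\theta=0$, the second term of~\eqref{eq:hom} vanishes.
\end{proof}

Under the hypotheses of Corollary~\ref{cor:hom}, the first regime of Theorem~\ref{thm:old} is $\rsf_1<\Usf$ and $\esf\ge\msf$, and its tuple is indeed optimal. The same rates remain achievable under the weaker condition $(\Usf-\rsf_1)\esf\ge\msf$. The tuple of the second regime is optimal exactly when $\theta=0$ and $\esf\le\msf$. When $\theta>0$, all three of its rates can be lowered together.

\begin{rem}\label{rem:counter}
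For unequal clusters, both optimality statements of~\cite[Theorem~4]{source} can fail. Take $(\Vsf_1,\Vsf_2,\Vsf_3)=(n,n,1)$ with $n\ge3$, no dropouts, $\Tsf_1\in\{0,1\}$ and $\Tsf_2=\Tsf_3=0$. For $k\in[3]$, give $\Dc_k$ to all users outside cluster $k$. Then $\rsf_1=2$ and $\nsf_2=1$. Theorem~\ref{thm:old} gives $(\frac12,\frac12,\frac12)$ for $\Tsf_1=0$ and $(1,1,1)$ for $\Tsf_1=1$. In both cases~\eqref{eq:D} and~\eqref{eq:S} hold at
\[
(\Rsf_1,\Rsf_2,\Rsf_Z)=\Big(\frac{n-1}{n},\frac1n,\frac1n\Big),
\]
because each sum contains two of the three terms $\frac{n-1}n,\frac{n-1}n,\frac1n$. The proof of $\Rsf_2\ge1/(\rsf_1\nsf_2)$ in~\cite{source} assumes that the cluster carrying the largest share of a dataset has only $\nsf_2$ surviving holders of it. A scheme can instead move the load to the larger clusters.
\end{rem}

We next consider the total amount of randomness. Fix $\Usf,\Vsf_u,\ssf_u,\Tsf_u$ and replication factors $\rsf_1,\rsf_2^{(u)}$ with all $\msf_u\ge1$. Let
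\[
\beta_u=\frac1{\rsf_1\msf_u},\qquad \tau_u=\min\{\Tsf_u,\Vsf_u-\rsf_2^{(u)}\},\qquad \sigma_u=\min\{\Tsf_u,\Vsf_u-\ssf_u\}.
\]
Let $\mathbf R^\circ$ be the rate vector with $\Rsf_1^{(u)}=1/\rsf_1$ and $\Rsf_2^{(v)}=\Rsf_Z^{(v)}=\beta_u$ for $v\in\Vc_u$. Its communication rates are the non-secure loads of~\cite{gholami}. The next theorem is proved in Appendix~\ref{app:key}.

\begin{thm}\label{thm:key}
Let $\Ksf_\csf=1$ and $\msf_u\ge1$ for all $u$. The vector $\mathbf R^\circ$ is achievable for every assignment with the given replication factors, with any number of datasets, if and only if
\begin{equation}\label{eq:free}
\sum_{u\notin\Ac}\min\{1,\esf_u/\msf_u\}\ge1\qquad\text{for all $\Ac\subseteq[\Usf]$ with $|\Ac|=\rsf_1$.}
\end{equation}
In that case, the least source key rate that suffices at $\mathbf R^\circ$ for all these assignments is $\kappa=\max\{\kappa_0,\kappa_1\}$, where
\begin{align}
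\kappa_0&=\frac{\Usf}{\rsf_1}-1+\sum_{u\in[\Usf]}\tau_u\beta_u,\\
\kappa_1&=\max_{|\Ac|=\rsf_1,\ i\in\Ac}\Big\{(\Vsf_i-\ssf_i)\beta_i+\sum_{u\in\Ac\setminus\{i\}}\tau_u\beta_u+\sum_{u\notin\Ac}\sigma_u\beta_u\Big\}.
\end{align}
\end{thm}

The first regime of Theorem~\ref{thm:old} satisfies~\eqref{eq:free}, since more than $\rsf_1$ clusters then have $\esf_u\ge\msf_u$. For identical clusters with $\rsf_1<\Usf$ and no collusion, the scheme of~\cite{source} uses source key rate $\frac{\Usf(\Vsf-\ssf)}{\rsf_1\msf}-1$, whereas $\kappa=\max\{\frac{\Usf}{\rsf_1}-1,\frac{\Vsf-\ssf}{\rsf_1\msf}\}$.

\subsection{Multi-Dimensional Linearly Separable Tasks ($\Ksf_\csf\ge1$)}
We continue to allow user dropouts and any collusion limits. For $\Hc\subseteq\Vc$, let
\[
\mu(\Hc)=\frac1p\operatorname{rank}\,[\mathbf F_k:\Pc_k\subseteq\Hc].
\]
This is the dimension of the part of the task that comes from datasets held only inside $\Hc$.

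\begin{thm}\label{thm:multi}
Consider any task $\mathbf F$, any assignment and any $\ssf_u,\Tsf_u$.
\begin{enumerate}
\item Every achievable rate vector satisfies, for all $\Hc\subseteq\Vc$, $i\in[\Usf]$ and admissible $\Tc$,
\begin{equation}\label{eq:outer}
\Phi(\Hc)\ge\mu(\Hc),\qquad \Phi\big(\Vc\setminus(\Vc_i\cup\Tc)\big)\ge\mu(\Vc\setminus\Tc).
\end{equation}
\item Every rate vector with $\Phi(\Hc)\ge\Ksf_\csf$ on all routes is achievable by exact linear schemes.
\item If $\mu(\Pc_k)=\Ksf_\csf$ for all $k$, then $\Rc_{\rm full}$ and $\Rc$ are the regions of Theorem~\ref{thm:capacity} scaled by $\Ksf_\csf$.
\item If $\mathbf F_k\ne\mathbf 0$ for all $k$, then $\Rc$ is nonempty exactly under the condition in Theorem~\ref{thm:capacity}.
\end{enumerate}
\end{thm}

Suppose that $\mathbf F$ has i.i.d.\ uniform entries, as in~\cite{source}, and that each inclusion-minimal holder set belongs to at least $\Ksf_\csf$ datasets. Then the rank condition in part~3 holds with probability tending to one as $\qsf\to\infty$.

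Without the rank condition, the security constraints can still be eliminated. Define the \emph{enlarged instance} on the same network and with the same dropout limits. It has one dataset for each pair $(k,\Hc)$ in which $\Hc$ is a route of $\Dc_k$. This dataset is held by $\Hc$ and has coefficient block $\mathbf F_k$.

\begin{thm}\label{thm:reduction}
Fix any task, the length $\Lsf$, and the lengths of all messages. An exact linear scheme exists if and only if the enlarged instance has an error-free linear scheme with no keys and no security constraints. In that case, each individual key can be taken to have the length of that user's message.
\end{thm}

Both theorems are proved in Section~\ref{sec:multi}.

\begin{rem}
Taking $\Tc=\emptyset$ in~\eqref{eq:outer} gives $\Ksf_\csf\le(\Usf-1)\Rsf_1$. For two single-user clusters that both hold $\Ksf=2$ datasets, the formula of~\cite[Theorem~5]{source} allows $\Ksf_\csf=2$ at $\Rsf_1=\Rsf_2=1$. That theorem therefore needs a further hypothesis to ensure security against relays.
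\end{rem}

\section{Proof of Theorem~\ref{thm:ach}: Achievable Scheme}\label{sec:scheme}
\subsection{A Motivating Example}
Take three clusters of three users, with one dropout and one colluding user allowed in each. For $k\in[3]$, give $\Dc_k$ to all six users outside cluster $k$. Then $\rsf_1=2$, $\msf=2$ and $\esf=\theta=1$. Theorem~\ref{thm:old} achieves $(1,\frac12,\frac12)$. Corollary~\ref{cor:hom} gives the region
\[
\Rsf_1\ge\tfrac12,\qquad \rho\ge\tfrac13,\qquad \Rsf_1+\rho\ge1,
\]
with corner points $(\frac12,\frac12,\frac12)$ and $(\frac23,\frac13,\frac13)$. We describe a scheme for the second point. Let $W_k=(W_{k,1},W_{k,2},W_{k,3})\in\FF_5^3$, and let $N_1,N_2,N_3$ be independent uniform key symbols.

{\bf Relay-to-Server layer.} Each relay sends two symbols:
\begin{align*}
Y_{1,1}&=W_{3,3}+W_{2,3}+N_3, & Y_{1,2}&=W_{3,2}-N_2,\\
Y_{2,1}&=W_{1,1}+W_{3,1}+N_1, & Y_{2,2}&=W_{1,3}-N_3,\\
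Y_{3,1}&=W_{2,2}+W_{1,2}+N_2, & Y_{3,2}&=W_{2,1}-N_1.
\end{align*}
The three pieces of the sum are $Y_{2,1}+Y_{3,2}$, $Y_{3,1}+Y_{1,2}$ and $Y_{1,1}+Y_{2,2}$.

{\bf User-to-Relay layer.} For $j\in[3]$, the $j$-th user of cluster $u$ sends $Y_{u,1}+jY_{u,2}$, which does not involve $W_u$. Its key is $N_3-jN_2$, $N_1-jN_3$ or $N_2-jN_1$ for $u=1,2,3$, respectively. Any two of the three messages determine $Y_u$.

{\bf Security against relays.} By cyclic symmetry it is enough to consider relay~1. It sees $Y_1$, which is masked by $(N_3,N_2)$. Colluding users from two different clusters know all the datasets, so only a single colluding user matters. A user of cluster~1 already knows the outcomes that occur in $Y_1$. The key of a user of cluster~2 or~3 has a nonzero coefficient on $N_1$, so it is independent of $(N_3,N_2)$.

{\bf Security against server.} Given $W$, the vector $Y$ is uniform among all vectors that decode to the sum. The key of a colluding user is a function of $Y$ and of that user's data, so it adds nothing.

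The scheme achieves $(\frac23,\frac13,\frac13)$. Note that cluster~2 helps to hide $W_2$ from relay~1, although it does not hold $\Dc_2$ and one of its users may collude.

\subsection{General Scheme}\label{sec:general}
We describe the scheme for any task, assuming that $\Phi(\Hc)\ge\Ksf_\csf$ on all routes. Theorem~\ref{thm:ach} is the case $\Ksf_\csf=1$.

Fix a positive multiple $\ell$ of $p$, and put
\[
c_v=\lceil\ell\rho_v\rceil,\qquad b_u=\lceil\ell\,\Rsf_1^{(u)}\rceil,\qquad d=\Ksf_\csf\ell .
\]
Define $\hat g_u$ and $\hat\Phi$ like $g_u$ and $\Phi$, with $c_v$ and $b_u$ in place of $\rho_v$ and $\Rsf_1^{(u)}$. These functions are monotone and homogeneous in the rates, so $\hat\Phi(\Hc)\ge d$ on all routes.

Let $\FF$ be an extension of $\FF_\qsf$ of large degree $t$, chosen after $\ell$, and let $\Lsf=t\ell$. We regard each piece of $W_k$ as $\ell/p$ symbols of $\FF$. Then $W_k\in\FF^\ell$, and $\mathbf F_k$ acts as an $\FF$-linear map from $\FF^\ell$ to $\FF^d$.

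{\bf User-to-Relay layer.} User $v$ sends a block $x_v=(x_{v,1},\dots,x_{v,c_v})\in\FF^{c_v}$. Choose distinct nonzero elements $\alpha_v\in\FF$. For $j\ge1$, let $\Lc_{u,j}=\{v\in\Vc_u:c_v\ge j\}$ be the set of users of cluster $u$ that send a $j$-th symbol. Let $\Cc_u$ be the space of all $(x_v:v\in\Vc_u)$ such that
\begin{equation}\label{eq:checks}
\sum_{v\in\Lc_{u,j}}\alpha_v^{\,n}x_{v,j}=0\qquad\text{for all $j\ge1$ and $0\le n<\ssf_u$.}
\end{equation}
For each $j$ this is a Vandermonde system with $\ssf_u$ rows, in which any $\ssf_u$ or fewer columns are independent. This has two consequences.

First, a vector of $\Cc_u$ with at most $\ssf_u$ nonzero blocks is zero. Relay $u$ can therefore recover any vector of $\Cc_u$ linearly from the surviving blocks.

Second, for every $\Hc\subseteq\Vc$,
\begin{equation}\label{eq:dim}
\dim\Cc_u(\Hc)=\sum_{j\ge1}\big(|\Hc\cap\Lc_{u,j}|-\ssf_u\big)^+=\hat g_u(\Hc).
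\end{equation}
For the last equality, list $\Hc\cap\Vc_u$ in decreasing order of $c_v$. Each $\Hc\cap\Lc_{u,j}$ is an initial segment of the list. The $j$-th term thus counts the users after the first $\ssf_u$ that have $c_v\ge j$, and summing over $j$ adds up their values $c_v$.

{\bf Relay-to-Server layer.} By the Schwartz--Zippel lemma, a uniformly random $a\times b$ matrix over $\FF$ fails to have full rank with probability at most $\min\{a,b\}/|\FF|$. The restriction of a uniformly random linear map to a fixed subspace is again uniformly random. The number of sets $\Hc$ and all dimensions are independent of $\FF$. For large $\FF$, a union bound therefore gives linear maps $\mathbf A_u:\Cc_u\to\FF^{b_u}$ with
\[
\dim\mathbf A_u\Cc_u(\Hc)=\min\{b_u,\hat g_u(\Hc)\}\qquad\text{for all $\Hc\subseteq\Vc$.}
\]
Let $\Cc=\bigoplus_u\Cc_u$ and $\mathbf A=\bigoplus_u\mathbf A_u$. Since $\Cc(\Hc)=\bigoplus_u\Cc_u(\Hc)$, the space $\mathbf A\Cc(\Hc)$ has dimension $\hat\Phi(\Hc)$. A second union bound gives a linear map $\mathbf D:\bigoplus_u\FF^{b_u}\to\FF^d$ such that $\boldsymbol\Lambda=\mathbf D\mathbf A$ satisfies
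\begin{equation}\label{eq:universal}
\dim\boldsymbol\Lambda\Cc(\Hc)=\min\{d,\hat\Phi(\Hc)\}\qquad\text{for all $\Hc\subseteq\Vc$.}
\end{equation}
Relay $u$ recovers $X_{\Vc_u}$ and sends $Y_u=\mathbf A_uX_{\Vc_u}$. The server outputs $\mathbf DY$.

{\bf Encoding and keys.} We state this step in a form that Section~\ref{sec:multi} will also use. A subspace $\Cc\subseteq\bigoplus_v\FF^{c_v}$ and a linear map $\boldsymbol\Lambda:\Cc\to\FF^d$ form a \emph{computable pair} if there are linear relay maps of the prescribed output lengths, and linear decoders, with the following property. Whenever the users send $x\in\Cc$, the server outputs $\boldsymbol\Lambda x$ under every survivor pattern.

\begin{constraint}[Route constraint]\label{con:route}
For every $k$ and every route $\Hc$ of $\Dc_k$, we have $\operatorname{im}\mathbf F_k\subseteq\boldsymbol\Lambda\Cc(\Hc)$.
\end{constraint}

The pair constructed above is computable. It satisfies Constraint~\ref{con:route}, because~\eqref{eq:universal} gives $\boldsymbol\Lambda\Cc(\Hc)=\FF^d$ on every route.

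Now take any computable pair that satisfies Constraint~\ref{con:route}. Using the route $\Pc_k$, choose a linear map $\mathbf E_k:\FF^\ell\to\Cc(\Pc_k)$ with $\boldsymbol\Lambda\mathbf E_k=\mathbf F_k$. Let the source key $Z$ be uniform on $\Kc=\ker\boldsymbol\Lambda\subseteq\Cc$, and give user $v$ its block $Z_v$. The users send the blocks of
\begin{equation}\label{eq:scheme}
X=\sum_{k\in[\Ksf]}\mathbf E_kW_k+Z .
\end{equation}

\begin{lem}\label{lem:mask}
For any computable pair that satisfies Constraint~\ref{con:route}, the scheme~\eqref{eq:scheme} is exact linear.
\end{lem}
\begin{proof}
The block of $\mathbf E_kW_k$ at a user outside $\Pc_k$ is zero, so every user can form its message. Since $X\in\Cc$, the server outputs $\boldsymbol\Lambda X=\sum_k\mathbf F_kW_k=S$. The two security constraints are verified in Appendix~\ref{app:security}.
\end{proof}

{\bf Performance.} User $v$ sends $c_v$ symbols of $\FF$ and stores $c_v$ key symbols, and relay $u$ sends $b_u$ symbols. As $\ell\to\infty$, we have $c_v/\ell\to\rho_v$ and $b_u/\ell\to\Rsf_1^{(u)}$. The decoder $\mathbf D$ does not depend on the survivor pattern. This proves Theorem~\ref{thm:ach}.

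\section{Proofs of Theorems~\ref{thm:multi} and~\ref{thm:reduction}: Multi-Dimensional Tasks}\label{sec:multi}
\subsection{Proof of Theorem~\ref{thm:multi}}
Part~1 is proved in Appendix~\ref{app:converse}, and part~2 was proved in Section~\ref{sec:general}. If $\Tc\cap\Pc_k=\emptyset$, then $\mu(\Vc\setminus\Tc)\ge\mu(\Pc_k)$. Part~1 therefore gives $\Phi(\Hc)\ge\mu(\Pc_k)$ on every route of $\Dc_k$. When $\mu(\Pc_k)=\Ksf_\csf$ for all $k$, this matches part~2, and part~3 follows from the homogeneity of $\Phi$.

If every $\mathbf F_k$ is nonzero, then every $\mu(\Pc_k)$ is positive, so an achievable vector makes $\Phi$ positive on all routes. Conversely, a large multiple of any such vector is achievable by part~2. This criterion does not depend on the task, which proves part~4.

\subsection{Proof of Theorem~\ref{thm:reduction}}
Take $\FF=\FF_\qsf$ and $\ell=\Lsf$. We show that each kind of scheme exists if and only if there is a computable pair, with the given message lengths, that satisfies Constraint~\ref{con:route}.

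{\bf From a pair to the two schemes.} Lemma~\ref{lem:mask} gives an exact linear scheme with the stated key lengths. For the enlarged instance, choose linear maps $\mathbf E_{k,\Hc}$ into $\Cc(\Hc)$ with $\boldsymbol\Lambda\mathbf E_{k,\Hc}=\mathbf F_k$, and let the users send $\sum_{k,\Hc}\mathbf E_{k,\Hc}W_{k,\Hc}$.

{\bf From either scheme to a pair.} Let $\Cc$ be the space of all possible values of $X$. On $\Cc$, the server's output is linear and equals the task value under every survivor pattern. It is thus one linear map $\boldsymbol\Lambda$, and $(\Cc,\boldsymbol\Lambda)$ is computable. In the enlarged instance, Constraint~\ref{con:route} follows by setting all outcomes except $W_{k,\Hc}$ to zero.

For an exact linear scheme, fix $k$ and let $w$ be an input that is zero outside position $k$. With the zero key, the transmitted vector lies in $\Cc(\Pc_k)$ and decodes to $\mathbf F_kw_k$. This handles the route $\Pc_k$.

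Now let $\Hc=\Vc\setminus(\Vc_i\cup\Tc)$, where $\Tc$ is admissible and disjoint from $\Pc_k$. By~\eqref{eq:relay} and the independence of keys and inputs, $I(X_{\Vc_i},Z_\Tc;W\mid W_\Tc)=0$. Hence $(X_{\Vc_i},Z_\Tc)$ has the same law under $W=w$ as under $W=0$. Under $W=0$ it equals zero with positive probability. Some key value therefore gives $X_{\Vc_i}=0$ and $Z_\Tc=0$ under $W=w$. The users in $\Tc$ then have zero data and zero keys, so $X_\Tc=0$. This transmitted vector lies in $\Cc(\Hc)$ and decodes to $\mathbf F_kw_k$. Since $w_k$ was arbitrary, Constraint~\ref{con:route} holds.

\section{Conclusions}\label{sec:conclusions}
We determined the capacity region of hierarchical secure gradient coding with reliable relays, for every data assignment and all per-cluster limits on user dropouts and collusion. The region is given by cut conditions on the routes of the datasets, and a layered linear code attains all of them together. We also found the worst-case source key rate at the non-secure loads, whenever those loads are securely achievable on all assignments with the given replication factors. For multi-dimensional tasks, we obtained the region under a rank condition and reduced exact linear schemes to a non-secure problem. We have not determined the minimum source key rate of each individual assignment, or the region for $\Ksf_\csf>1$ when the rank condition fails.

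\appendices
\section{Proof of Theorem~\ref{thm:converse} and of Part 1 of Theorem~\ref{thm:multi}}\label{app:converse}
It suffices to prove~\eqref{eq:outer}. Indeed, for the sum we have $\mu(\Hc)=1$ whenever $\Hc$ contains some $\Pc_k$, so~\eqref{eq:outer} implies~\eqref{eq:main}.

Fix a sequence of schemes that achieves the rate vector. In the appendices, $\lesssim$ and $\gtrsim$ denote inequalities up to an additive $o(\Lsf)$. As in~\cite{source}, security against relays with $\Tc=\emptyset$ gives
\[
H(X_v)=H(X_v\mid W)+I(X_v;W)\lesssim H(Z_v).
\]
Hence $H(X_v)\lesssim\rho_v\Lsf$.

\begin{lem}\label{lem:cut}
If a random variable $\Omega$ determines $X_{\Vc\setminus\Hc}$, then $H(S\mid\Omega)\lesssim\Phi(\Hc)\Lsf$.
\end{lem}
\begin{proof}
In each cluster $u$, let the $\ssf_u$ users of $\Hc\cap\Vc_u$ with the largest $\rho_v$ drop out, or all of them if there are fewer. Given $\Omega$, the message $Y_u$ is a function of $X_{\Hc\cap\Mc_u}$, so $H(Y_u\mid\Omega)\lesssim g_u(\Hc)\Lsf$. Also $H(Y_u\mid\Omega)\lesssim\Rsf_1^{(u)}\Lsf$. Fano's inequality gives $H(S\mid Y)=o(\Lsf)$. Therefore
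\[
H(S\mid\Omega)\le H(S\mid Y)+\sum_uH(Y_u\mid\Omega)\lesssim\Phi(\Hc)\Lsf .\qedhere
\]
\end{proof}

For the first bound in~\eqref{eq:outer}, take $\Omega=(Z_\Sigma,W_{\Vc\setminus\Hc})$. It determines $X_{\Vc\setminus\Hc}$. The outcomes missing from $\Omega$ are those with $\Pc_k\subseteq\Hc$, and they are uniform and independent of $\Omega$. Thus $H(S\mid\Omega)=\mu(\Hc)\Lsf$, and Lemma~\ref{lem:cut} applies.

For the second bound, take $\Omega=(X_{\Vc_i},W_\Tc,Z_\Tc)$. It determines $X_{\Vc_i\cup\Tc}$. By security against relay $i$,
\begin{align*}
H(S\mid\Omega)&=H(S\mid W_\Tc,Z_\Tc)-I(S;X_{\Vc_i}\mid W_\Tc,Z_\Tc)\\
&\ge\mu(\Vc\setminus\Tc)\Lsf-I(W;X_{\Vc_i}\mid W_\Tc,Z_\Tc)\gtrsim\mu(\Vc\setminus\Tc)\Lsf .
\end{align*}
Apply Lemma~\ref{lem:cut} with $\Hc=\Vc\setminus(\Vc_i\cup\Tc)$, divide by $\Lsf$, and let $\Lsf\to\infty$.

\section{Proofs of the Information Theoretic Security}\label{app:security}
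Consider the scheme~\eqref{eq:scheme}, and write $\mathbf Ew=\sum_k\mathbf E_kw_k$. The key $Z_\Tc$ is a function of $(X_\Tc,W_\Tc)$, because $(\mathbf EW)_\Tc$ depends only on $W_\Tc$.

\subsection{Security against relays}
Fix a relay $i$ and an admissible set $\Tc$, and let $\Oc=\Vc_i\cup\Tc$. Then
\begin{equation}\label{eq:relayview}
I(X_{\Vc_i};W\mid W_\Tc,Z_\Tc)\le I(X_{\Vc_i},Z_\Tc;W\mid W_\Tc)\le I(X_\Oc;W\mid W_\Tc).
\end{equation}
Let $w$ and $w'$ be inputs with $w_\Tc=w'_\Tc$. If $w_k\ne w'_k$, then $\Pc_k\cap\Tc=\emptyset$, so $\Vc\setminus\Oc$ is a route of $\Dc_k$. By Constraint~\ref{con:route} and linearity, there is $x\in\Cc(\Vc\setminus\Oc)$ with
\[
\boldsymbol\Lambda x=\sum_k\mathbf F_k(w_k-w'_k).
\]
The vector $z=\mathbf E(w-w')-x$ lies in $\Kc$. Since $x_\Oc=0$,
\[
(\mathbf Ew+Z)_\Oc=(\mathbf Ew'+Z+z)_\Oc .
\]
The vector $Z+z$ is uniform on $\Kc$, so $X_\Oc$ has the same law under $w$ and $w'$. The right side of~\eqref{eq:relayview} is therefore zero.

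\subsection{Security against server}
Given $W=w$, the vector $X$ is uniform on $\{x\in\Cc:\boldsymbol\Lambda x=\sum_k\mathbf F_kw_k\}$. Its conditional law depends on $W$ only through $S$. For each survivor pattern, $Y$ is a function of $X$. Hence
\begin{equation}\label{eq:serverview}
I(Y;W\mid S,W_\Tc,Z_\Tc)\le I(Y,X_\Tc;W\mid S,W_\Tc)\le I(X;W\mid S,W_\Tc)=0 .
\end{equation}

\section{Proof of Theorem~\ref{thm:key}}\label{app:key}
The \emph{complete assignment} has one dataset for every choice of $\rsf_1$ clusters and of $\rsf_2^{(u)}$ users in each chosen cluster $u$. It has the given replication factors, and it will be the worst case.

\subsection{Proof of condition~\eqref{eq:free}}
At $\mathbf R^\circ$ we have
\[
\Phi(\Hc)=\frac1{\rsf_1}\sum_u\min\Big\{1,\frac{(|\Hc\cap\Vc_u|-\ssf_u)^+}{\msf_u}\Big\}.
\]
Let $\Ac$ be a set of $\rsf_1$ clusters that hold $\Dc_k$. Each of them contributes $1/\rsf_1$ to $\Phi(\Pc_k)$, so $\Phi(\Pc_k)\ge1$. Consider another route $\Hc=\Vc\setminus(\Vc_i\cup\Tc)$ of $\Dc_k$. Each cluster in $\Ac\setminus\{i\}$ again contributes $1/\rsf_1$, so $\Phi(\Hc)\ge1$ if $i\notin\Ac$. If $i\in\Ac$, then
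\[
\Phi(\Hc)\ge\frac1{\rsf_1}\Big(\rsf_1-1+\sum_{u\notin\Ac}\min\{1,\esf_u/\msf_u\}\Big).
\]
Equality holds when $\Dc_k$ is held only in $\Ac$ and $\Tc$ is as large as possible. The complete assignment has such a dataset for every $\Ac$. The first statement now follows from Theorem~\ref{thm:capacity}.

\subsection{Achievability of the source key rate}
Assume~\eqref{eq:free}, and fix any assignment with the given replication factors. Use the scheme of Section~\ref{sec:general} with $\ell$ divisible by every $\rsf_1\msf_u$. Then $c_v=\beta_u\ell$ for $v\in\Vc_u$, $b_u=\msf_u\beta_u\ell$, and $\dim\Cc_u=(\Vsf_u-\ssf_u)\beta_u\ell$. The number $\kappa\ell$ is an integer. We first bound the dimension of the part of $\Kc$ that each coalition sees.

For the server and an admissible $\Tc$, let $\pi(x)=(\mathbf Ax,x_\Tc)$. The rank of $\pi$ on $\Cc_u$ is at most
\[
\min\{\Tsf_u+\msf_u,\Vsf_u-\ssf_u\}\beta_u\ell=(\tau_u+\msf_u)\beta_u\ell .
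\]
Since $\ker\pi\subseteq\Kc$ and $\Kc$ has codimension $\ell$ in $\Cc$, we get $\dim\pi(\Kc)=\dim\pi(\Cc)-\ell\le\kappa_0\ell$.

For a relay $i$ and an admissible $\Tc$, there are two cases. If $\Tc$ holds every dataset of cluster $i$, then $X_{\Vc_i}$ is a function of $(W_\Tc,Z_\Sigma)$, and~\eqref{eq:relay} holds for any key distribution. Otherwise some $\Dc_k$ held in cluster $i$ has $\Pc_k\cap\Tc=\emptyset$. Choose a set $\Ac\ni i$ of $\rsf_1$ clusters that hold $\Dc_k$. Then $|\Tc\cap\Vc_u|\le\tau_u$ for $u\in\Ac$. The map $\pi(x)=x_{\Vc_i\cup\Tc}$ has rank at most $(\Vsf_i-\ssf_i)\beta_i\ell$ on $\Cc_i$, at most $\tau_u\beta_u\ell$ on $\Cc_u$ for $u\in\Ac\setminus\{i\}$, and at most $\sigma_u\beta_u\ell$ on the other $\Cc_u$. Hence $\dim\pi(\Kc)\le\kappa_1\ell$.

Let $\mathbf G:\FF^{\kappa\ell}\to\Kc$ be a uniformly random linear map. For each $\pi$ above, $\pi\mathbf G$ is a uniformly random map into $\pi(\Kc)$, a space of dimension at most $\kappa\ell$. For large $\FF$, a union bound gives one $\mathbf G$ that makes all these maps onto. Replace the key in~\eqref{eq:scheme} by $Z=\mathbf GZ_\Sigma$, where $Z_\Sigma$ is uniform on $\FF^{\kappa\ell}$.

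Decoding is unaffected, because $Z\in\Kc$. Each $\pi(Z)$ is still uniform on $\pi(\Kc)$, so the joint law of $(W,\pi(X))$ is unchanged. The last term of~\eqref{eq:relayview}, for relays in the second case, and the middle term of~\eqref{eq:serverview} therefore remain zero. The source key rate is $\kappa$.

\subsection{Converse for the source key rate}
Consider any sequence of schemes that achieves $\mathbf R^\circ$ on the complete assignment. Let $\Ac_k$ be the set of clusters that hold $\Dc_k$, and let $\Omega_k=(Z_\Sigma,(W_j:j\ne k))$. This variable determines the messages of all users outside $\Pc_k$ and of all relays outside $\Ac_k$. Under every survivor pattern, decodability gives $H(Y_{\Ac_k}\mid\Omega_k)\gtrsim\Lsf$. Each of these $\rsf_1$ relays has rate $1/\rsf_1$, so
\begin{equation}\label{eq:tight}
H(Y_u\mid Y_{[\Usf]\setminus\{u\}},\Omega_k)\gtrsim\Lsf/\rsf_1\qquad\text{for all $u\in\Ac_k$.}
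\end{equation}
Call cluster $j$ \emph{open} for $\Tc$ if $|\Tc\cap\Vc_j|\le\Vsf_j-\rsf_2^{(j)}$.

\begin{lem}\label{lem:keys}
Let $\Tc$ be admissible and disjoint from $\Vc_u$, and suppose that at least $\rsf_1-1$ clusters other than $u$ are open for $\Tc$. If $\Jc\subseteq\Vc_u$ and $|\Jc|\le\Vsf_u-\ssf_u$, then $H(Z_\Jc\mid Z_\Tc)\gtrsim|\Jc|\beta_u\Lsf$.
\end{lem}
\begin{proof}
Fix $v\in\Jc$, and let $\ssf_u$ users of $\Vc_u\setminus\Jc$ drop out. Since $\rsf_2^{(u)}>\ssf_u$ and the assignment is complete, some $\Pc_k$ avoids $\Tc$ and contains both $v$ and these $\ssf_u$ users. Let $\Qc$ be the set of its $\msf_u$ surviving members in cluster $u$.

Given $\Omega_k$, the message $Y_u$ is a function of $X_\Qc$. By~\eqref{eq:tight}, $H(X_\Qc\mid\Omega_k)\gtrsim\msf_u\beta_u\Lsf$. Each user of $\Qc$ has rate $\beta_u$, so
\[
H(X_v\mid X_{\Qc\setminus\{v\}},\Omega_k)\gtrsim\beta_u\Lsf .
\]
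Every user of $\Jc$ survives, and so lies in $\Qc$ or outside $\Pc_k$. Thus $(X_{\Qc\setminus\{v\}},\Omega_k)$ determines $(X_{\Jc\setminus\{v\}},W_\Tc,Z_\Tc)$, and
\[
H(X_v\mid X_{\Jc\setminus\{v\}},W_\Tc,Z_\Tc)\gtrsim\beta_u\Lsf .
\]
This holds for every $v\in\Jc$. Using security against relay $u$ and then the chain rule,
\[
H(Z_\Jc\mid Z_\Tc)\ge H(X_\Jc\mid W,Z_\Tc)\gtrsim H(X_\Jc\mid W_\Tc,Z_\Tc)\gtrsim|\Jc|\beta_u\Lsf .\qedhere
\]
\end{proof}

{\bf The bound $\kappa_1$.} Fix $\Ac$ with $|\Ac|=\rsf_1$ and $i\in\Ac$. Choose $\Jc_u\subseteq\Vc_u$ of size $\Vsf_i-\ssf_i$ for $u=i$, of size $\tau_u$ for $u\in\Ac\setminus\{i\}$, and of size $\sigma_u$ for $u\notin\Ac$. Order the clusters with $i$ last. For each $u$, the union of the sets that precede $\Jc_u$ is admissible, avoids $\Vc_u$, and leaves every cluster of $\Ac$ open. The chain rule and Lemma~\ref{lem:keys} give $H(Z_\Sigma)\gtrsim\sum_u|\Jc_u|\beta_u\Lsf$. Maximizing over $\Ac$ and $i$ yields $H(Z_\Sigma)\gtrsim\kappa_1\Lsf$.

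{\bf The bound $\kappa_0$.} Let $\Tc$ contain $\tau_u$ users of each cluster $u$, so that all clusters are open. Applying Lemma~\ref{lem:keys} cluster by cluster gives $H(Z_\Tc)\gtrsim\sum_u\tau_u\beta_u\Lsf$.

Fix a survivor pattern. For each $u$ there is a dataset with $u\in\Ac_k$ and $\Pc_k\cap\Tc=\emptyset$, and its $\Omega_k$ determines $(W_\Tc,Z_\Tc)$. By~\eqref{eq:tight},
\[
H(Y\mid W_\Tc,Z_\Tc)\ge\sum_uH(Y_u\mid Y_{[\Usf]\setminus\{u\}},W_\Tc,Z_\Tc)\gtrsim\frac{\Usf}{\rsf_1}\Lsf .
\]
Security against the server and $H(S)=\Lsf$ now give
\[
H(Z_\Sigma\mid Z_\Tc)\ge H(Y\mid W,Z_\Tc)\gtrsim H(Y\mid S,W_\Tc,Z_\Tc)\gtrsim\Big(\frac{\Usf}{\rsf_1}-1\Big)\Lsf .
\]
Adding the bound on $H(Z_\Tc)$ yields $H(Z_\Sigma)\gtrsim\kappa_0\Lsf$. This completes the proof of Theorem~\ref{thm:key}.

\begin{thebibliography}{99}
\bibitem{tandon} R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017.
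\bibitem{ye} M.~Ye and E.~Abbe, ``Communication-computation efficient gradient coding,'' in \emph{Proc. ICML}, 2018.
\bibitem{wan} K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Distributed linearly separable computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~2, 2022.
\bibitem{wansecure} K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``On secure distributed linearly separable computation,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~40, no.~3, 2022.
\bibitem{hsa} X.~Zhang, K.~Wan, H.~Sun, S.~Wang, M.~Ji, and G.~Caire, ``Optimal communication and key rate region for hierarchical secure aggregation with user collusion,'' arXiv:2410.14035.
\bibitem{lidropout} Z.~Li, Y.~Zhao, X.~Zhang, and G.~Caire, ``On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience,'' arXiv:2603.19705.
\bibitem{lugroup} M.~Lu, Z.~Li, H.~Chen, and M.~Xie, ``On the capacity of hierarchical secure aggregation with groupwise keys,'' arXiv:2604.26344.
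\bibitem{jahani} T.~Jahani-Nezhad and M.~A. Maddah-Ali, ``Optimal communication-computation trade-off in heterogeneous gradient coding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~3, 2021.
\bibitem{zhanghet} Z.~Zhang, K.~Wan, M.~Cheng, S.~Shao, and G.~Caire, ``Distributed linearly separable computation with arbitrary heterogeneous data assignment,'' arXiv:2601.10177.
\bibitem{you} X.~You, K.~Wan, X.~Zhang, W.~Huang, R.~C. Qiu, and G.~Caire, ``On secure gradient coding with uncoded groupwise keys,'' arXiv:2604.12578.
\bibitem{gholami} A.~Gholami, T.~Jahani-Nezhad, K.~Wan, and G.~Caire, ``Hierarchical gradient coding: From optimal design to privacy at intermediate nodes,'' arXiv:2502.18251.
\bibitem{source} Z.~Zhang, C.~Sun, K.~Wan, and X.~Zhang, ``Hierarchical secure distributed linearly separable computation with arbitrary heterogeneous data assignment,'' arXiv:2604.12429; see also arXiv:2609.33092.
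\bibitem{roche} J.~R. Roche, R.~W. Yeung, and K.~P. Hau, ``Symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, 1997.
\bibitem{ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, 2006.
\bibitem{rai} B.~K. Rai and B.~K. Dey, ``On network coding for sum-networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, 2012.
\bibitem{jafar} A.~M. Jafarpisheh, A.~Khalesi, and P.~Elia, ``Secure multi-user linearly-separable distributed computing,'' arXiv:2602.02489.
\bibitem{massey} J.~L. Massey, ``Minimal codewords and secret sharing,'' in \emph{Proc. 6th Joint Swedish--Russian Int. Workshop Inf. Theory}, 1993.
\end{thebibliography}

\end{document}
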